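\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Coefficients of conditional entropies in extensivity]{Coefficients of conditional entropies in extensivity: a proof without derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The extensivity of the Boltzmann--Gibbs entropy expresses the entropy of a joint law through the entropy of a marginal law and a weighted sum of conditional entropies.
Takatsu allowed the weights to be an arbitrary function of the marginal probabilities.
For a functional whose density is continuous on $[0,1]$ and $C^2$ with negative second derivative on $(0,1]$, she proved that this function is a power and that the functional is the Boltzmann--Gibbs or a Tsallis entropy up to constants.

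We give a shorter proof, with no differentiation, no integration and no case distinction on the exponent.
It applies to any functional with continuous density that is nonconstant on some probability simplex.
We also give a short proof of Takatsu's estimate for the difference of the joint and marginal entropies, which removes its error terms under the same assumptions.
\end{abstract}
\maketitle

\section{Introduction and results}
Entropies are often characterized by their behavior under conditioning.
Let $\mathcal{P}_n$ be the set of $p\in[0,1]^n$ with $\sum_{j=1}^n p_j=1$, and let $\mathcal{P}:=\bigsqcup_{n\in\mathbb{N}}\mathcal{P}_n$.
A functional $S:\mathcal{P}\to\mathbb{R}$ has \emph{density} $s:[0,1]\to\mathbb{R}$ if
\[
S(p)=\sum_{j=1}^n s(p_j)\quad\text{for }p\in\mathcal{P}_n.
\]
The \emph{Boltzmann--Gibbs entropy} $S_1$ and the \emph{Tsallis entropy} $S_q$, where $q>0$ and $q\neq1$, have the densities
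\[
s_1(r):=-r\log r,\qquad s_q(r):=\frac{r-r^q}{q-1},
\]
with $s_1(0):=0$. For every $q>0$, the function $s_q$ is continuous on $[0,1]$, positive on $(0,1)$, and satisfies
\begin{equation}\label{product}
s_q(rx)=x s_q(r)+r^q s_q(x)\quad\text{for }r,x\in[0,1].
\end{equation}

We view a joint law $P=(p^i_j)\in\mathcal{P}_{mn}$ as a matrix with $m$ rows and $n$ columns. When
\begin{equation}\label{mat}
p_j:=\sum_{i=1}^m p^i_j>0\quad\text{for }1\leq j\leq n,
\end{equation}
its conditional laws are $\pi_j:=(p^i_j/p_j)_{i=1}^m\in\mathcal{P}_m$.
We call $S$ \emph{extensive with coefficient} $f:(0,1]\to\mathbb{R}$ if
\begin{equation}\label{ext}
S(P)=S((p_1,\dots,p_n))+\sum_{j=1}^n f(p_j)S(\pi_j)
\end{equation}
for all $m,n\in\mathbb{N}$ and all $P\in\mathcal{P}_{mn}$ satisfying \eqref{mat}.
By \eqref{product}, $S_q$ is extensive with coefficient $r^q$.
This is the central axiom in the characterizations of $S_1$ by Khinchin~\cite{Khinchin} and of $S_q$ by Suyari~\cite{Suyari}.
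Takatsu showed that no other coefficient occurs in the following class of densities.

\begin{theorem}[{\cite[Theorem 1.2]{Takatsu}}]\label{takatsu}
Let $S$ have density $s\in C([0,1])\cap C^2((0,1])$ with $s''<0$ on $(0,1]$, and be extensive with coefficient $f$.
Then, for some $q>0$, we have $f(r)=r^q$ on $(0,1]$, and $S$ equals a positive multiple of $S_q$ plus a constant.
\end{theorem}

The proof in \cite{Takatsu} differentiates \eqref{ext} twice and obtains a four-term relation for $s''$.
From it a scaling law is extracted on $(0,1/2]$, used to show that $f$ is multiplicative, and then extended to $(0,1]$.
Finally $s''$ is integrated twice, separately for $q=0$, for $q=1$ and for the other exponents.

Our main purpose is to replace this computation by two observations.
First, the difference of two instances of \eqref{ext} shows at once that $f$ is continuous, is multiplicative and tends to $0$ at $0$.
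Second, once a suitable multiple of $s_q$ is subtracted from $s$, the quotient $s(r)/r$ attains its maximum and minimum, and these two points force the corresponding functional to vanish.
Apart from compactness, we use only the linearity of continuous additive functions.
The argument gives a stronger statement.

\begin{theorem}\label{power}
Let $S$ have density $s\in C([0,1])$ and be nonconstant on $\mathcal{P}_m$ for some $m\in\mathbb{N}$.
If $S$ is extensive with coefficient $f$, then there exist $q>0$ and $c\neq0$ such that
\[
f(r)=r^q\quad\text{on }(0,1],\qquad S=cS_q\quad\text{on }\mathcal{P}.
\]
\end{theorem}

The second result of \cite{Takatsu} concerns functionals that need not be extensive.
An inequality version of \eqref{product} proves it in the following sharper form.

\begin{theorem}\label{diff}
Let $S$ have density $s\in C([0,1])\cap C^2((0,1])$ with $s(0)=s(1)=0$ and $s''<0$ on $(0,1]$.
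For $r\in(0,1]$, put
\[
\underline{f}(r):=r^2\inf_{t\in(0,1]}\frac{s''(rt)}{s''(t)},\qquad
\overline{f}(r):=r^2\sup_{t\in(0,1]}\frac{s''(rt)}{s''(t)},
\]
and suppose that $\overline{f}$ is finite on $(0,1]$. Then every $P\in\mathcal{P}_{mn}$ with \eqref{mat} satisfies
\[
\sum_{j=1}^n\underline{f}(p_j)S(\pi_j)
\leq S(P)-S((p_1,\dots,p_n))
\leq\sum_{j=1}^n\overline{f}(p_j)S(\pi_j).
\]
\end{theorem}

\begin{remark}
(1)
The nonconstancy assumption in Theorem~\ref{power} cannot be dropped.
The density $s(r)=1-r$ gives $S=n-1$ on $\mathcal{P}_n$, which is extensive with coefficient $f\equiv1$.

(2)
The additive constant in Theorem~\ref{takatsu} is in fact zero, and so is $s(0)$.
The latter also justifies the last display of the proof in \cite{Takatsu}, where the constant term of $s$ is counted once rather than $n$ times.

(3)
When $f(r)=r^q$ is prescribed and $q\neq1$, Leinster~\cite[Theorem~3.1]{Leinster} identifies a symmetric functional $S$ in a few lines, with no regularity assumption, by exchanging the factors of a product law; see also J\"ackle and Keller~\cite{JK}.
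That exchange gives no information for $q=1$, whereas our argument treats all $q>0$ alike.

Functionals with nonsmooth density are a classical subject in functional equations; see \cite{AD,CM}.
In particular, Sander~\cite{Sander} determined the measurable solutions of a more general weighted equation for product laws.
Thus the point of Theorem~\ref{power} is its proof more than its weak regularity assumption.
None of these results is used below.

(4)
Measuring the change of entropy when one atom is split is the familiar idea of recursivity and branching~\cite{AD}.
Subtracting the expected solution and evaluating a periodic remainder at its maximum is the idea of Herglotz's proof of the partial fraction expansion of the cotangent~\cite{AZ}.
A freedom periodic in $\log r$ also appears in the work of Bom and Bessa~\cite{BB} on uniform refinements, where it is removed by a second scale and a density argument.

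(5)
In \cite[Theorem~1.3]{Takatsu}, the quantity
\[
-s'(1)\sum_{j=1}^n\bigl(\overline{f}(p_j)-\underline{f}(p_j)\bigr)
\]
is subtracted from our lower bound and added to our upper bound.
It is nonnegative since $s'(1)<0$, so Theorem~\ref{diff} implies that estimate.
\end{remark}

In the next section we prove Theorem~\ref{power}, deduce Theorem~\ref{takatsu}, and then prove Theorem~\ref{diff}.

\section{Proofs}
\begin{proof}[Proof of Theorem~{\rm\ref{power}}]
We first determine $f$. For $p\in\mathcal{P}_m$ and $t\in[0,1]$, set
\[
D_p(t):=\sum_{i=1}^m s(tp_i)-s(t)-(m-1)s(0).
\]
Given $r\in(0,1]$, consider the two matrices with $m+1$ rows whose first columns are
\[
r\,(tp_1,\dots,tp_m,1-t)\qquad\text{and}\qquad r\,(t,0,\dots,0,1-t),
\]
and whose common second column is $(1-r,0,\dots,0)$, omitted if $r=1$.
They have the same column sums, so subtracting the two instances of \eqref{ext} leaves
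\begin{equation}\label{scale}
D_p(rt)=f(r)D_p(t).
\end{equation}
By assumption, $D_p(1)=S(p)-S((1,0,\dots,0))\neq0$ for some $p$.
For this $p$, taking $t=1$ in \eqref{scale} gives $f=D_p/D_p(1)$.
Hence $f$ is continuous, $f(1)=1$ and $f(0+)=0$, and \eqref{scale} reads
\[
f(rt)=f(r)f(t)\quad\text{for }r,t\in(0,1].
\]
Since $f(r)=f(r^{1/k})^k>0$ for large $k$, the function $x\mapsto\log f(e^{-x})$ is well defined, continuous and additive on $[0,\infty)$, and therefore linear.
Thus $f(r)=r^q$, and $q>0$ because $f(0+)=0$.

We next determine $S$.
In \eqref{ext}, the matrix $P=(1)$ gives $s(1)=0$.
The $2\times2$ matrix with both columns $(1/2,0)$ then gives $s(0)=2^{-q}s(0)$, so $s(0)=0$.
Now \eqref{scale} with $t=1$ says that $\sum_i s(rp_i)-s(r)=r^qS(p)$ for every $p\in\mathcal{P}$.
By \eqref{product}, the same identity holds for $s_q$ and $S_q$.
Put
\[
c:=\frac{s(1/2)}{s_q(1/2)},\qquad u:=s-cs_q,\qquad U:=S-cS_q.
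\]
Then $u(0)=u(1/2)=0$ and
\begin{equation}\label{rest}
\sum_{i}u(rp_i)-u(r)=r^qU(p)\quad\text{for }r\in(0,1],\ p\in\mathcal{P}.
\end{equation}
For $p=(1/2,1/2)$, this becomes $2u(r/2)=u(r)$.
So the continuous function $u(r)/r$ on $(0,1]$ is unchanged when $r$ is halved.
It therefore takes all its values on $[1/2,1]$, and attains its maximum $M$ at some $r_0$.
We have $u(x)\leq Mx$ on $[0,1]$ with equality at $r_0$, and \eqref{rest} yields
\[
r_0^qU(p)\leq\sum_i Mr_0p_i-Mr_0=0\quad\text{for }p\in\mathcal{P}.
\]
In the same way, the minimum of $u(r)/r$ yields $U\geq0$.
Hence $S=cS_q$, and $c\neq0$ since $S$ is nonconstant.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{takatsu}}]
The density $s$ is strictly concave on $[0,1]$, so $S((1/2,1/2))>S((1,0))$.
Thus Theorem~\ref{power} applies, and the same inequality shows that $c>0$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{diff}}]
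Fix $r\in(0,1]$. For $a\in\mathbb{R}$, the continuous function
\[
g_a(x):=s(rx)-xs(r)-as(x)\quad\text{for }x\in[0,1]
\]
vanishes at $0$ and $1$, and $g_a''(x)=r^2s''(rx)-as''(x)$ on $(0,1]$.
Since $s''<0$, the function $g_a$ is concave for $a=\underline{f}(r)$ and convex for $a=\overline{f}(r)$.
It is therefore nonnegative in the first case and nonpositive in the second, that is,
\[
\underline{f}(r)s(x)\leq s(rx)-xs(r)\leq\overline{f}(r)s(x)\quad\text{for }x\in[0,1].
\]
Taking $r=p_j$ and $x=p^i_j/p_j$ and summing over $i$ and $j$ gives the assertion.
\end{proof}

\end{document}
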